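\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Avg}{\mathsf{Avg}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Monotone Jobs of Constant Depth and Polynomial Size\\ Can Be Almost Maximally Noise Sensitive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decisions to replace a worker by a Generative AI (GenAI) tool, or to merge the two, presume that workers who perform alike on subskills perform alike on the job.
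We examine this premise in the framework of Celis, Huang, and Vishnoi, for $n$ skills whose subskill errors are independent pass/fail variables with failure probabilities in $[0.1,0.9]$.
We construct jobs whose error is computed by a polynomial-size formula with an absolute constant number of layers of nonnegative weighted sums, maxima, minima, and rounding.
The error always lies within $O(\log n/\sqrt n)$ of the plain average.
Yet, at a suitable success threshold, a human, an equally able tool that copies the human on all but an $n^{-1/2+o(1)}$ fraction of subskills, and their merger succeed asymptotically like three independent fair coins.
The exponent $1/2$ is optimal among all monotone jobs.
Learning these jobs from statistical queries has complexity $2^{n^{1/2-o(1)}}$, again matching the exponent for arbitrary monotone jobs.
It follows that monotone threshold circuits of constant depth and polynomial size can be sensitive to noise of rate $n^{-1/2+o(1)}$, where Benjamini, Kalai, and Schramm had conjectured a polylogarithmic limit.
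\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}
\label{sec:intro}

Generative AI (GenAI) tools are tested on skills and then deployed on jobs.
The results of deployment vary: some studies report substantial productivity gains \cite{BLR}, while human-AI teams often do worse than their stronger member \cite{VAM}.
A firm that considers handing part of a job to a tool therefore needs to know what performance on skills says about performance on the job.

Celis, Huang, and Vishnoi \cite{CHV} give a model in which this can be studied.
Each of $n$ skills has a decision-level and an action-level subskill, and monotone rules aggregate the subskill errors into a job error.
When the rules are averages, they show that an ability gap of order $1/\sqrt n$ can decide success.
This explains why merging complementary workers helps, and why a small bias in evaluation hurts.
These results concern \emph{systematic} differences between workers.
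Two workers can also be equally able and merely make their mistakes in slightly different places.

For the simplest rules such differences are harmless.
Suppose that subskill errors are fair bits, and that a tool copies a human except on a random $\eps$ fraction of subskills.
If the job error is a weighted average, their outcomes differ with probability $O(\sqrt\eps)$ \cite{Peres}.
If it is the maximum of $m\ge2$ weighted averages, the bound is $O(\sqrt{\eps\log m})$ \cite{Kane}.
In contrast, a general monotone rule can react to $\eps$ close to $n^{-1/2}$, but the standard examples need exponential size or a number of layers that grows with $n$ \cite{MO}.
Jobs are assessed through only a few layers of aggregation.
We therefore ask: \emph{If a job is scored by a few layers of ordinary monotone rules, must nearly identical workers be interchangeable on it?}

A version of this question is much older than GenAI.
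Benjamini, Kalai, and Schramm \cite[Section 7.2]{BKS} conjectured that monotone threshold circuits of bounded depth cannot be sensitive to noise whose rate is far below an inverse polylogarithm of their size.
That would give a positive answer.

\smallskip
\noindent
{\bf Our contributions.}
We show that the answer is negative, by essentially the largest possible margin.
Throughout, subskill errors are independent pass/fail variables with failure probabilities in $[0.1,0.9]$.
The jobs are worst-case constructions, and the success threshold is placed just above the expected average error.
\begin{itemize}[itemsep=0pt]
\item \emph{Substitution and merging:} there are jobs of constant depth and polynomial size on which two workers who differ at rate $n^{-1/2+o(1)}$, and their merger, have asymptotically independent outcomes (Theorem~\ref{thm:main}). No monotone job does this at rate $o(n^{-1/2})$ (Proposition~\ref{prop:upper}).
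\item \emph{Evaluation:} predicting success on these jobs from statistical queries has complexity $2^{n^{1/2-o(1)}}$ (Theorem~\ref{thm:sq}).
\item \emph{Threshold circuits:} both statements hold for monotone threshold circuits of constant depth and polynomial size (Corollary~\ref{cor:circuits}).
\item \emph{A monotone selector:} the main tool is a shallow monotone formula that picks a few inputs at random and magnifies a one-unit bonus on any of them polynomially (Theorem~\ref{thm:selector}).
\end{itemize}
Neither the depth nor the exponent of the size grows as the noise exponent approaches $1/2$.

\paragraph{Related work.}
Recent models of AI at work address delegation and verification \cite{HXV} and the chaining of steps \cite{DHILS}.
Capability profiles have been proposed as a way to assess fit for workplace tasks \cite{Prunty}.
Theories of complementarity relate the gain of a team to how its members' errors differ \cite{DCK,GWY}, and updates that move a model's errors can harm a team \cite{Bansal}.
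We study how much aggregation can enlarge such differences.

Noise sensitivity was introduced in \cite{BKS}.
Mossel and O'Donnell \cite{MO} came close to the rate $n^{-1/2}$ with monotone functions built from recursive majorities of growing depth.
At constant depth and polynomial size, the published monotone examples that we know of reach only inverse polylogarithmic rates.
For AND/OR circuits nothing better is possible \cite{LMN,Boppana}.
Thresholds of low-degree polynomials are also stable \cite{DRST,OpenAI}, which covers averages of tasks that each use boundedly many skills.
Worst-case lower bounds for shallow monotone threshold circuits are due to Yao \cite{Yao} and to H{\aa}stad and Goldmann \cite{HG}.

Every monotone function can be learned to constant accuracy under a product distribution in time $2^{\tilde O(\sqrt n)}$ \cite{BT}.
Cryptographic hardness for monotone circuits is proved in \cite{DLMSWW}.
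Superpolynomial statistical query bounds for shallow monotone AND/OR formulas are proved in \cite{FLS}; by \cite{LMN}, bounds for that class cannot exceed quasi-polynomial.

We borrow three ideas.
A count plus an arbitrary bit is monotone; this is the slice-function idea of Berkowitz \cite{Berkowitz}, which \cite{DLMSWW,FLS} combine with noise-sensitive outer functions.
Alternating minima and maxima of independent copies sharpens a threshold, as in Valiant's amplification \cite{Valiant}.
Pairwise independence defeats statistical queries \cite{Kearns,BFJKMR}.
The new ingredient is the selector, and in particular its reduction to constant depth.

\section{Model}
\label{sec:model}

\paragraph{The job model.}
Following \cite{CHV}, skill $j\in[n]$ has a decision-level error $\zeta_{j1}$ and an action-level error $\zeta_{j2}$.
Monotone functions $h,g,f$ turn these into skill errors, task errors, and a job error $\Err(\zeta)\in[0,1]$.
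The basic example is
\[
\Avg(\zeta):=\frac1{2n}\sum_{j=1}^n(\zeta_{j1}+\zeta_{j2}).
\]
We take $h$ to be the average, and describe the remaining aggregation by a formula.
Formally, each task is one skill and the formula is $f$.

Let $\fl{t}_{c,D}$ be the largest element of $c+D\Z$ that is at most $t$.
This is the score $t$ rounded down to a scale with spacing $D$.

\begin{definition}[\bf Rubric]
A \emph{rubric} is a formula whose leaves are variables or constants.
Each gate is a weighted sum with nonnegative weights, a maximum, a minimum, or a rounding $\fl{\cdot}_{c,D}$.
Its \emph{depth} is its number of layers, its \emph{size} is its number of wires, and its \emph{fan-in} is the largest number of inputs to a gate.
\end{definition}

\noindent
Every rubric is nondecreasing in each variable.
A weighted sum is a weighted average up to a change of scale, and intermediate scores need not lie in $[0,1]$.
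A rubric of constant depth and polynomial fan-in has polynomial size.

\paragraph{The worker model.}
A human $W_1$ has errors $\zeta^{(1)}$.
A tool $W_2$ has errors $\zeta^{(2)}$, generated independently for each subskill as follows.
With probability $1-\eps$ the tool copies the human's error, and otherwise it draws a fresh error from the same distribution.
The merged worker $W_{12}$ of \cite{CHV} takes decisions from $W_1$ and actions from $W_2$:
\[
\zeta^{(12)}_{j1}:=\zeta^{(1)}_{j1},\qquad \zeta^{(12)}_{j2}:=\zeta^{(2)}_{j2}.
\]
The three workers have the same ability profiles.

\paragraph{Measuring job-worker fit.}
Given a threshold $\tau$, the \emph{outcome} is $\chi(\zeta):=1$ if $\Err(\zeta)\le\tau$, and $\chi(\zeta):=-1$ otherwise.
The job success probability is $P:=\Pr[\chi(\zeta)=1]$.
We study the joint law of the outcomes of $W_1$, $W_2$, and $W_{12}$.

\section{Theoretical results}
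\label{sec:results}

We first state the result on substitution and merging, then its counterparts for evaluation and for circuits, and finally the selector behind them.
All proofs are in Appendices~\ref{sec:relays} and~\ref{sec:proofs}.

\subsection{Notation and assumptions}

Logarithms are to base $2$.
For a vector $y$, we write $\Sigma y$ for the sum of its coordinates, and $e_i$ is the $i$-th unit vector.
Asymptotic notation refers to $n\to\infty$ with the parameter $\gamma$ below fixed.
It is uniform in the abilities and in $\eps$.

\begin{assumption}[\bf Independent pass/fail errors]
\label{assum}
The errors $\zeta_{j\ell}\in\{0,1\}$ are independent, with $\Pr[\zeta_{j\ell}=1]\in[0.1,0.9]$.
The threshold is $\tau=\E[\Avg]+\frac{\log n}{2\sqrt n}$.
\end{assumption}

\noindent
Independent continuous errors, such as the uniform and truncated normal ones of \cite{CHV}, reduce to this case.
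One more layer of rounding grades each error as pass or fail at its median, and $\Avg$ then denotes the average grade.

\subsection{Nearly identical workers with independent outcomes}

The following classical bound limits how fragile any job can be.

\begin{proposition}[\bf Limit for all monotone jobs]
\label{prop:upper}
For independent pass/fail errors, every monotone job and every threshold satisfy
$\Pr[\chi(\zeta^{(1)})\ne\chi(\zeta^{(2)})]\le\eps\sqrt{n/2}$.
\end{proposition}

\noindent
Shallow jobs come within a factor $n^{o(1)}$ of this noise rate.

\begin{theorem}[\bf Shallow jobs with independent outcomes]
\label{thm:main}
There is an absolute constant $C$ such that, for every $\gamma\in(0,1/2)$ and all sufficiently large $n$, there is a distribution $\mathcal J$ over jobs with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Every job in its support is a rubric in the skill errors, of depth at most $C$ and size at most $n^C$. For all $\zeta\in\{0,1\}^{2n}$,
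\[
\Avg(\zeta)\le\Err(\zeta)\le\Avg(\zeta)+\frac{2\log n}{\sqrt n}.
\]
\item Let Assumption~\ref{assum} hold and let $\eps\in[n^{-1/2+\gamma},1]$. With probability $1-o(1)$ over the job, the law of
$\big(\chi(\zeta^{(1)}),\chi(\zeta^{(2)}),\chi(\zeta^{(12)})\big)$
is within $o(1)$ in total variation of the uniform law on $\{-1,1\}^3$.
\end{enumerate}
\end{theorem}

\noindent
Since $C$ does not depend on $\gamma$, we may let $\gamma$ tend to zero slowly.
This gives the rate $n^{-1/2+o(1)}$.

\paragraph{Implications.}
By part (a), these jobs have the same phase transition as the plain average, up to a logarithmic factor in its width.
Inside the transition window they behave very differently.
When $\eps\to0$, the plain average gives all three workers the same outcome with probability $1-o(1)$.
On our jobs, the tool fails half of the time that the human succeeds, although the two differ on only $n^{1/2+o(1)}$ subskills.
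When both succeed, their merger fails half of the time.
When both fail, it succeeds half of the time.

Thus near-perfect agreement on subskills does not make a tool a substitute on individual instances of a job.
The same fact creates complementarity without any ability gap: keeping the human as a fallback raises the success probability from $1/2$ to $3/4$, up to $o(1)$.

\subsection{Predicting job success from data}

Occupational databases list the skills of a job, but not the rule that aggregates them \cite{CHV}.
One may try to learn this rule from records of subskill errors and outcomes.
A \emph{statistical query} with tolerance $\xi$ specifies a function $\psi$ with values in $[-1,1]$, and receives $\E_\zeta[\psi(\zeta,\chi(\zeta))]$ up to an additive error $\xi$ \cite{Kearns}.

\begin{theorem}[\bf Hardness of evaluation]
\label{thm:sq}
Let Assumption~\ref{assum} hold, and draw a job from the distribution $\mathcal J$ of Theorem~\ref{thm:main}.
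Consider any algorithm that makes at most $2^{n^{1/2-\gamma}}$ adaptive statistical queries of tolerance at least $2^{-n^{1/2-\gamma}}$, and outputs a predictor $\widehat\chi:\{0,1\}^{2n}\to\{-1,1\}$.
With probability $1-o(1)$, there are valid answers under which
\[
\Pr_\zeta[\widehat\chi(\zeta)=\chi(\zeta)]\le\tfrac12+o(1).
\]
\end{theorem}

\noindent
The algorithm may know the abilities, the threshold, and $\mathcal J$.
The $2^{\tilde O(\sqrt n)}$ algorithm of \cite{BT} estimates low-degree Fourier coefficients, so it uses only statistical queries.
Restricting a monotone job to constant depth and polynomial size therefore does not improve the exponent $1/2$.

\subsection{Application: Monotone threshold circuits}

A monotone threshold circuit has Boolean inputs and no negations.
Each gate tests whether at least a given number of its inputs equal $1$.
A monotone function is called sensitive at rate $\eps$ if redrawing each input with probability $\eps$ asymptotically decorrelates its value.

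\begin{corollary}[\bf Noise sensitivity at constant depth]
\label{cor:circuits}
There are functions $F_n:\{0,1\}^n\to\{0,1\}$, computed by monotone threshold circuits of constant depth and polynomial size, and rates $\eps_n=n^{-1/2+o(1)}$, such that
\[
\Pr[F_n(x)=1]\to\tfrac12\qquad\text{and}\qquad\Pr[F_n(x)\ne F_n(x')]\to\tfrac12 .
\]
Here $x$ is uniform, and $x'$ redraws each bit with probability $\eps_n$.
The lower bound of Theorem~\ref{thm:sq} also holds for learning circuits of this depth and size, on $2n$ inputs, under the uniform distribution.
\end{corollary}

\noindent
Hence the conjecture of \cite{BKS} fails even if its polylogarithm is replaced by $n^{0.49}$.

\subsection{A monotone selector}

Divide the skills into $N$ blocks, and let $y_\pi$ count the errors in block $\pi$.
If $z_\pi\in\{0,1\}$ is any function of that block, then $y_\pi+z_\pi$ is monotone in the errors.
The bit $z_\pi$ can be very sensitive, but one unit is negligible against the fluctuations of $\Sigma y$, which have order $\sqrt n$.
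We would like to magnify a few of these bits without magnifying the counts.
The obstacle is that a monotone formula cannot subtract $y_\pi$ from $y_\pi+z_\pi$.

\begin{theorem}[\bf Monotone selector]
\label{thm:selector}
There is an absolute constant $C$ such that the following holds for every $\gamma\in(0,1)$, all $n\ge n_0(\gamma)$, and every integer $w\in[1,n]$.
There are $N\le wn^\gamma$ and a random rubric $M:\Z^N\times\Z^N\to\Z$, of depth at most $C$ and fan-in at most $n^4$, with
$\Sigma y\le M(y,x)\le\Sigma y+w$ everywhere.
Moreover, for every $y\in\Z^N$ there is a random set $S\subseteq[N]$, determined by $y$ and the random choices in $M$, such that
\[
\E|S|=1,\qquad \Var|S|\le C\log^{3/2}n,
\]
and, with probability at least $1-C\log^{-5/2}n$,
\begin{equation}
\label{eq:select}
M(y,y+z)=\Sigma y+w\cdot\max_{\pi\in S}z_\pi\qquad\text{for all }z\in\{0,1\}^N .
\end{equation}
The maximum over the empty set is $0$.
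\end{theorem}

\paragraph{Overview of the construction.}
Rounding can turn a small bonus into a large one, as a carry does in addition.
We package this effect into a gadget, called a \emph{relay}, that magnifies by a polylogarithmic factor.
A tree of relays magnifies polynomially, but its height grows with $n$.

Two features let us flatten the tree.
First, a node uses the magnified value of only one child at a time, and uses plain counts for the other children.
The root is therefore a maximum over paths.
Second, the nested roundings along a path collapse into a single sum once their residues are specified, and there are only polynomially many choices of residues (Lemma~\ref{lem:tower}).

Using plain counts has a cost.
A relay sometimes exceeds the plain count without receiving a bonus, and this false alarm is then magnified like a true bonus.
We make false alarms rare by a constant number of amplification rounds (Lemma~\ref{lem:clean}).
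These rounds lose a fixed polylogarithmic factor in magnification.
To make the loss negligible, we use the flattening twice: first to obtain an arbitrarily large polylogarithmic factor at fixed depth, and then for the full tree.

\section{Conclusions, limitations, and future work}

The success probability of a job can be governed by a simple phase transition while its individual outcomes are almost as unstable as monotonicity allows.
A constant number of layers of sums, maxima, minima, and rounding suffices for this.
Guarantees for substitution, merging, or evaluation must therefore use more about a job than its monotonicity, depth, and size.

Our jobs are worst-case constructions, and we make no claim that real occupations resemble them.
The depth is a constant larger than three, and we have not optimized it.
The convergence is slow, so the results do not apply at the sizes found in O*NET.
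Independence of outcomes holds inside the transition window, and the noise rate is optimal only up to a factor $n^{o(1)}$.

It would be interesting to find the least depth at which a polynomially small rate is possible, to make the construction deterministic, and to identify conditions on rounding under which layered jobs remain stable.

\appendix

\section{Properties of relays}
\label{sec:relays}

Fix an integer $a\ge4$, the size of an incoming bonus.
Its value is chosen in Section~\ref{sec:clean}.
In this appendix, every $O(\cdot)$ hides an absolute constant.

\begin{definition}[\bf Relay]
A \emph{relay} with $r\ge2$ inputs and period $D$ is a random tuple $(B,V_1,\dots,V_r)$ of rubrics $\Z^r\to\Z$ such that, for every realization and all $y,i$:
\begin{enumerate}[label=(R\arabic*),itemsep=0pt,leftmargin=3em]
\item $B(y)\le V_i(y)\le B(y+ae_i)$;
\item each $F\in\{B,V_1,\dots,V_r\}$ satisfies $F(y+De_i)=F(y)+D$.
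\end{enumerate}
Its \emph{excesses} at $y$ are $X:=B(y)-\Sigma y$ and $X_i:=V_i(y)-\Sigma y$.
Input $i$ is \emph{pivotal} at $y$ if $X_i>X$, and \emph{selected} if $X\le0<X_i$.
The relay is \emph{$b$-clean} at $y$ if $X\le0$ and every selected input has $X_i\ge b$.
\end{definition}

\noindent
Here $B$ is the output without a bonus, and $V_i$ is the output when input $i$ carries one.
A selected input is always pivotal.

Adding the same random integer to all the functions gives another relay.
So does taking the componentwise minimum or maximum of relays with the same number of inputs and period.
We can also \emph{shift} a relay, by replacing each $F(y)$ with $F(y+\omega)-\Sigma\omega$ for one uniform $\omega\in\{0,\dots,D-1\}^r$.
By (R2), the joint law of the excesses is then the same at every $y$.
A uniformly random relabeling of the inputs makes this law symmetric in the inputs.

\subsection{Towers of relays and their reduction to constant depth}

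Take a relay with $r$ inputs and period $D$, and integers $G,k\ge1$.
Place an independent copy $(B^v,V^v_1,\dots,V^v_r)$ at every internal node $v$ of the complete $r$-ary tree of height $k$.
The tree has $N=r^k$ leaves.

Given $y,x\in\Z^N$, let $L_v$ be the sum of $y_\pi$ over the leaves below $v$.
At a leaf, set $M_\pi:=x_\pi$.
At a node $v$ of height $j\ge1$ with children $v_1,\dots,v_r$, put $u:=G^{j-1}$ and $\bar y_i:=\fl{L_{v_i}/u}$, and define
\begin{align}
R_{v,i}(t)&:=u\,V^v_i\big(\bar y_1,\dots,\bar y_{i-1},\ \fl{t/u}-a,\ \bar y_{i+1},\dots,\bar y_r\big),\notag\\
M_v&:=\min\Big\{L_v+aG^j,\ \max\big\{L_v,\ uB^v(\bar y),\ \max_i R_{v,i}(M_{v_i})\big\}\Big\}.\label{eq:tower}
\end{align}
The \emph{tower} of height $k$ and gain $G$ is the value $M(y,x)$ at the root.

We call the edge from $v$ to $v_i$ pivotal or selected if input $i$ of the relay at $v$ is so at $\bar y$.
We call $v$ $b$-clean in the same way.
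These notions depend on $y$ but not on $x$.

\begin{lemma}[\bf Towers]
\label{lem:tower}
The following hold for every realization.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $M$ is computed by a rubric whose depth exceeds that of the relay by $O(1)$. Its fan-in is at most the largest of $N$, $D^k$, and the fan-in of the relay.
\item $\Sigma y\le M(y,x)\le\Sigma y+aG^k$. With $D':=DG^{k-1}$, we have $M(y+D'e_\pi,x+D'e_\pi)=M(y,x)+D'$.
\item If $M(y,y+ae_\pi)>M(y,y)$, then every edge from the root to $\pi$ is pivotal.
\item Let $b\ge aG+r$. Let $S$ be the set of leaves reached from the root by selected edges, and suppose that every internal node so reached, including the root, is $b$-clean. Then
\[
M(y,y+az)=\Sigma y+aG^k\max_{\pi\in S}z_\pi\qquad\text{for all }z\in\{0,1\}^N.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (i) last.

\paragraph{Part (ii).}
The bounds are immediate from \eqref{eq:tower}.
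Add $D'$ to $y_\pi$ and $x_\pi$, and move up through the ancestors of $\pi$.
At each one, $D'/u$ is a multiple of $D$.
By (R2) and induction, every term in \eqref{eq:tower} increases by $D'$.

\paragraph{Parts (iii) and (iv).}
Let $x=y+az$ with $z\in\{0,1\}^N$.
Every child satisfies $L_{v_i}\le M_{v_i}\le L_{v_i}+au$.
By the definition of $R_{v,i}$ and by (R1),
\begin{equation}
\label{eq:ends}
R_{v,i}(L_{v_i})\le uB^v(\bar y),\qquad R_{v,i}(M_{v_i})\le R_{v,i}(L_{v_i}+au)=uV^v_i(\bar y).
\end{equation}
If the edge to $v_i$ is not pivotal, then $R_{v,i}(M_{v_i})\le uB^v(\bar y)$.
The value $M_{v_i}$ then has no effect on $M_v$.
This proves (iii).

For (iv), we use induction on the height of a reached node $v$.
Note that $L_v-ru\le u\Sigma\bar y\le L_v$.
Since $v$ is clean, $uB^v(\bar y)\le L_v$.
By \eqref{eq:ends}, every unselected child contributes at most $L_v$.
By induction, a selected child has $M_{v_i}=L_{v_i}+au$ if some leaf of $S$ below it has $z_\pi=1$, and $M_{v_i}=L_{v_i}$ otherwise.
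In the second case it contributes at most $L_v$.
In the first case it contributes at least
\[
u(\Sigma\bar y+b)\ge L_v+u(b-r)\ge L_v+aG^j .
\]
Together with the cap in \eqref{eq:tower}, this proves (iv).

\paragraph{Part (i).}
Nondecreasing maps commute with finite maxima and minima.
Hence $M(y,x)$ is the maximum, over the $N$ leaves $\pi$, of $\phi_k\circ\dots\circ\phi_1(x_\pi)$, where
\[
\phi_j(t)=\min\{U_j,\max\{\Lambda_j,R_j(t)\}\}.
\]
Here, if $v$ is the ancestor of $\pi$ at height $j$ and $v_i$ is its child towards $\pi$, then $R_j=R_{v,i}$, $U_j=L_v+aG^j$, and $\Lambda_j=\max\{L_v,uB^v(\bar y)\}$.
Put $\Lambda_0:=x_\pi$ and $R_{>j}:=R_k\circ\dots\circ R_{j+1}$, with $R_{>k}$ the identity.
Induction on $k$ gives
\begin{equation}
\label{eq:clamps}
\phi_k\circ\dots\circ\phi_1(x_\pi)=\max_{0\le j\le k}\ \min\Big\{R_{>j}(\Lambda_j),\ \min_{\max\{j,1\}\le l\le k}R_{>l}(U_l)\Big\}.
\end{equation}
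It remains to flatten $R_{>j}$.
We write the case $j=0$; the others are identical.

Let $u_j:=G^{j-1}$ and $D_j:=Du_j$, so that $D_j$ divides $D_{j+1}$.
The map $R_j$ is nondecreasing, depends on $t$ only through $\fl{t/u_j}$, and satisfies $R_j(t+D_j)=R_j(t)+D_j$.
Therefore
\begin{equation}
\label{eq:residue}
R_j(t)=\max_{c\in\{0,u_j,\dots,(D-1)u_j\}}\big(\fl{t}_{c,D_j}+\Delta_j(c)\big),\qquad \Delta_j(c):=R_j(c)-c.
\end{equation}
Indeed, the term indexed by $c$ equals $R_j(\fl{t}_{c,D_j})\le R_j(t)$, with equality when $c\equiv u_j\fl{t/u_j}\pmod{D_j}$.
Each $\Delta_j(c)$ is a single relay function applied to constants and rounded sums of $y$.
Its depth therefore exceeds that of the relay by $O(1)$.

Next, whenever $d$ divides $d'$,
\begin{equation}
\label{eq:carry}
\big\lfloor \fl{t}_{c,d}+\Delta\big\rfloor_{c',d'}=\big\lfloor t+\fl{\Delta}_{c'-c,d}\big\rfloor_{c',d'} .
\end{equation}
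To see this, let $s\in c'+d'\Z$.
Then $s-\fl{t}_{c,d}\in c'-c+d\Z$ and $s-\fl{\Delta}_{c'-c,d}\in c+d\Z$.
Consequently,
\[
\fl{t}_{c,d}+\Delta\ge s\iff \fl{t}_{c,d}+\fl{\Delta}_{c'-c,d}\ge s\iff t+\fl{\Delta}_{c'-c,d}\ge s,
\]
which proves \eqref{eq:carry}.

Substitute \eqref{eq:residue} for each $R_j$, move all the maxima to the outside, and apply \eqref{eq:carry} $k-1$ times.
We obtain
\[
R_{>0}(t)=\max_{c_1,\dots,c_k}\Bigg(\Big\lfloor t+\sum_{j<k}\fl{\Delta_j(c_j)}_{c_{j+1}-c_j,\,D_j}\Big\rfloor_{c_k,D_k}+\Delta_k(c_k)\Bigg).
\]
This is a maximum of $D^k$ terms, with $O(1)$ layers above $t$ and the $\Delta_j(c_j)$.
Together with \eqref{eq:clamps} and $k+1\le N$, it proves (i).
\end{proof}

\subsection{A small relay from repeated halving}

We use the following standard fact.
If a branching process has offspring mean $1$ and variance $\sigma^2$, then the size of its $k$-th generation has mean $1$ and variance $k\sigma^2$.

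\begin{lemma}[\bf Small relay]
\label{lem:seed}
Let $q=2^\lambda$ with $\lambda\ge2$.
There is a relay with $q$ inputs, period $aq$, depth $O(1)$, and fan-in at most $q^q$, whose excesses have the same law at every $y$, such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the number of pivotal inputs has mean $1$ and variance $\lambda$;
\item with probability at least $1/(2(\lambda+2)^3)$, it is $(aq/2)$-clean and selects exactly two inputs.
\end{enumerate}
\end{lemma}

\begin{proof}
For $s\in\Z^q$, place $s$ on the leaves of a binary tree of height $\lambda$.
Give each internal node the average of its children's values, rounded down, and let $A(s)$ be the value at the root.
Then $A$ is nondecreasing, $A(s+qe_i)=A(s)+1$, and $0\le\Sigma s/q-A(s)\le\lambda/2$.

Put $D:=aq$ and $R(y):=D\cdot A(\fl{y_1/a},\dots,\fl{y_q/a})$.
Then
\begin{equation}
\label{eq:loss}
0\le\Sigma y-R(y)\le(1+\lambda/2)D .
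\end{equation}
As in \eqref{eq:residue},
\[
R(y)=\max_{c\in\{0,a,\dots,D-a\}^q}\Big(R(c)+\sum_i\big(\fl{y_i}_{c_i,D}-c_i\big)\Big),
\]
which is a rubric of depth $O(1)$ and fan-in $q^q$.
Let $\omega$ be uniform in $\{0,\dots,D-1\}^q$, and let $U$ be an independent uniform integer in $(-D,(\lambda+1)D]$.
The relay is
\[
B(y):=R(y+\omega)-\Sigma\omega+U,\qquad V_i(y):=B(y+ae_i).
\]

The leaf values $\fl{(y_i+\omega_i)/a}$ are independent and uniform modulo $q$.
Call an internal node \emph{odd} if its children's values have an odd sum.
Input $i$ is pivotal exactly when all its ancestors are odd, and in that case $X_i=X+D$.

The nodes are odd independently, each with probability $1/2$.
Indeed, by induction, the value of a node at height $j$ is uniform modulo $2^{\lambda-j}$, independently of the parities in its subtree.
The inductive step holds because the sum of its children is uniform modulo $2^{\lambda-j+1}$, so the lowest bit of this residue is independent of the other bits.

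Thus the number of pivotal inputs is the size $Z_\lambda$ of generation $\lambda$ in a branching process with $0$ or $2$ children, each with probability $1/2$.
This gives (i).

Let $\theta_j:=\Pr[Z_j=0]$.
From $\theta_0=0$ and $\theta_{j+1}=(1+\theta_j^2)/2$, induction gives $\theta_j\ge j/(j+2)$.
For $j\ge1$ the variable $Z_j$ is even, so $\Pr[Z_{j+1}=2]=\theta_j\Pr[Z_j=2]$.
Hence
\[
\Pr[Z_\lambda=2]\ge\frac12\prod_{j=1}^{\lambda-1}\frac{j}{j+2}=\frac1{\lambda(\lambda+1)} .
\]
Given $\omega$, \eqref{eq:loss} shows that $X\in(-D/2,0]$ with probability $1/(2(\lambda+2))$.
In that case every pivotal input is selected and has $X_i>D/2$.
This gives (ii).
\end{proof}

\subsection{A relay with large gain and rare false alarms}
\label{sec:clean}

Fix an integer $K\ge40$, and let $n$ be sufficiently large in terms of $K$.
Let $q=2^\lambda$ be the largest power of two that is at most $\sqrt{\log n}$.
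Set
\[
r:=q^K,\qquad a:=r,\qquad b_0:=a(q/4)^K=r^2/4^K,\qquad b:=b_0/q^{16}.
\]
All of these are powers of two.

\begin{lemma}[\bf Clean relay]
\label{lem:clean}
There is a relay with $r$ inputs, period at most $r^2$, fan-in at most $n$, and depth $O(1)$ independent of $K$, whose excesses have the same law at every $y$, such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the number of selected inputs has mean exactly $1$ and variance $O(q)$;
\item it is $b$-clean with probability at least $1-3q^{-7}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H:=(2(\lambda+2)^3)^{2^K}$.
For large $n$ we have $K\lambda\le H$ and $2^{10}H^2\le q$.

\paragraph{Step 1: Large gain.}
Build the tower of height $K$ and gain $q/4$ from the relay of Lemma~\ref{lem:seed}.
Define $B(y):=M(y,y)$ and $V_i(y):=M(y,y+ae_i)$.
Monotonicity of $M$ gives (R1).
Lemma~\ref{lem:tower}(ii) gives (R2) with period $aq(q/4)^{K-1}\le r^2$, and also
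\[
0\le X\le X_i\le b_0 .
\]
By Lemma~\ref{lem:tower}(i), the depth is $O(1)$ and the fan-in is at most $\max\{q^q,(aq)^K\}\le n$.

By Lemma~\ref{lem:tower}(iii), the number of pivotal inputs is at most a variable $Z$ with $\E Z=1$ and $\E[Z(Z-1)]=K\lambda\le H$.
Now explore the tower from the root along selected edges.
With probability at least $1/H$, the event of Lemma~\ref{lem:seed}(ii) holds at all $2^K-1$ internal nodes that we meet.
Since $aq/2\ge aq/4+q$, Lemma~\ref{lem:tower}(iv) then gives $X=0$ and $X_i=b_0$ for some $i$.

Shift this relay and relabel its inputs at random.
For $i\ne j$ we obtain
\begin{equation}
\label{eq:rough}
\Pr[i\text{ pivotal}]\le\frac1r,\qquad \Pr[i,j\text{ pivotal}]\le\frac{2H}{r^2},\qquad \frac{b_0}{Hr}\le\E[X_i-X]\le\frac{b_0}{r}.
\end{equation}
From here on, the law of the excesses is symmetric and does not depend on $y$.

\paragraph{Step 2: Four parameters.}
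For such a relay, let
\[
\rho:=\Pr[X>0],\qquad \alpha:=\Pr[i\text{ selected}],\qquad \beta:=\Pr[i,j\text{ selected}]\quad(i\ne j),
\]
and let $\eta$ be the larger of $\Pr[X<b\mid X>0]$ and $\Pr[X_i<b\mid i\text{ selected}]$.

Add an independent uniform integer $U\in(-2b_0,b_0]$ to the relay of Step 1.
In terms of the old excesses, the new relay has
\[
\rho=\frac{b_0+\E X}{3b_0}\in\Big[\frac13,\frac23\Big],\qquad \alpha=\frac{\E[X_i-X]}{3b_0}\in\Big[\frac1{3Hr},\frac1{3r}\Big].
\]
Moreover, $\Pr[0<X+U<b]\le b/(3b_0)$.
Since only pivotal inputs can be selected, $\Pr[X+U\le0<X_i+U<b]\le b/(3b_0r)$.
With \eqref{eq:rough}, this yields
\begin{equation}
\label{eq:start}
\frac1{2Hr}\le\frac\alpha\rho\le\frac1r,\qquad \frac\beta\alpha\le\frac{6H^2}{r}\le\frac qr,\qquad \eta\le Hq^{-16}\le q^{-15}.
\end{equation}

\paragraph{Step 3: Amplification.}
Let $\kappa:=q^{-7}$.
Suppose that a relay has $\kappa/2\le\rho\le2/3$ and $q\alpha\le\rho$.
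A \emph{round} takes the minimum of $q$ independent copies, and then the maximum of $T:=\lceil\kappa/\rho^q\rceil$ independent copies of the result.
For large $n$, we have $\kappa\le T\rho^q\le2\kappa$ and $T\le(2q^7)^q\le n$.
We claim that the new parameters satisfy
\begin{equation}
\label{eq:round}
\frac\kappa2\le\rho'\le2\kappa,\qquad \frac q2\cdot\frac\alpha\rho\le\frac{\alpha'}{\rho'}\le4q\cdot\frac\alpha\rho,\qquad \frac{\beta'}{\alpha'}\le4\frac\beta\alpha+4\alpha',\qquad \eta'\le q\eta .
\end{equation}

Recall that $X_i\ge X$ always.
So after the minimum, the first three parameters are
\[
\rho_1=\rho^q,\qquad \alpha_1=(\rho+\alpha)^q-\rho^q,\qquad \beta_1=(\rho+\beta)^q-\rho^q .
\]
Since $\beta\le\alpha\le\rho/q$, we have $q\rho^{q-1}\alpha\le\alpha_1\le2q\rho^{q-1}\alpha\le2\rho_1$ and $\beta_1\le2q\rho^{q-1}\beta$.

After the maximum, $\rho'=1-(1-\rho_1)^T$ and $\alpha'=(1-\rho_1)^T-(1-\rho_1-\alpha_1)^T$.
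As $T(\rho_1+\alpha_1)\le6\kappa\le1/2$, it follows that
\[
T\rho_1/2\le\rho'\le T\rho_1,\qquad T\alpha_1/2\le\alpha'\le T\alpha_1 .
\]
An input selected by the maximum is selected by one of the $T$ copies.
Hence $\beta'\le T\beta_1+(T\alpha_1)^2$.
These estimates give the first three parts of \eqref{eq:round}.

For the last part, classify each copy by whether it has $X>0$, selects $i$, or does neither.
If the minimum selects $i$, then every copy is of one of the first two kinds.
Given the kinds, each copy has $X_i<b$ with probability at most $\eta$.
So the minimum has $X_i<b$ with probability at most $q\eta$.
If the maximum selects $i$, then some copy selects $i$.
Given the kinds, the first such copy has $X_i<b$ with probability at most $q\eta$, and the maximum is at least as large.
The same argument, classifying copies only by whether $X>0$, bounds $\Pr[X<b\mid X>0]$.
This proves \eqref{eq:round}.

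Apply eight rounds.
The hypothesis $q\alpha\le\rho$ holds throughout, because $\alpha/\rho\le(4q)^8/r$ and $r\ge q^{40}$.
After each round, $\alpha\le2\kappa(4q)^8/r=O(q/r)$.
By \eqref{eq:start} and \eqref{eq:round}, the final relay has
\[
\rho\le2q^{-7},\qquad \alpha\ge\frac\kappa2\cdot\frac{(q/2)^8}{2Hr}=\frac{q}{2^{10}Hr}\ge\frac1r,\qquad \frac\beta\alpha=O\Big(\frac qr\Big),\qquad \eta\le q^{-7}.
\]
The rounds add sixteen layers and do not change the period.

\paragraph{Step 4: Thinning.}
Independently for each $i$, keep $V_i$ with probability $1/(r\alpha)$, and otherwise replace it by $B$.
The result is a relay that selects each input with probability exactly $1/r$.
The number of selected inputs has mean $1$.
Its variance therefore equals its second factorial moment, which is at most $\beta/\alpha^2=O(q)$.
By a union bound, the relay fails to be $b$-clean with probability at most $\rho+r\cdot\eta/r\le3q^{-7}$.
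\end{proof}

\section{Proofs of results in Section \ref{sec:results}}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:selector}: Monotone selector}

Choose $K\ge40$ with $17/(K-17)<\gamma$, and use the notation of Section~\ref{sec:clean}.
Let $G:=q^{K-17}$.
For large $n$,
\[
b=\frac{r^2}{4^Kq^{16}}\ge\frac{2r^2}{q^{17}}\ge aG+r .
\]
Let $k\ge1$ be the least integer with $G^k\ge w$.
Then $k\le\log n\le4q^2$.
Since $G$ is polylogarithmic and $w\le n$,
\[
N:=r^k=(G^k)^{1+17/(K-17)}\le(Gw)^{1+17/(K-17)}\le wn^\gamma .
\]
Let $\widetilde M$ be the tower of height $k$ and gain $G$ built from the relay of Lemma~\ref{lem:clean}.
Define
\[
M(y,x):=\min\big\{\Sigma y+w,\ \fl{\widetilde M(ay,ax)/a}\big\}.
\]
By Lemma~\ref{lem:tower}(i), its depth is an absolute constant and its fan-in is at most $\max\{n,r^{2k}\}\le n^4$.
Lemma~\ref{lem:tower}(ii) gives $\Sigma y\le M\le\Sigma y+w$.

Fix $y$.
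The relays are independent and are evaluated at fixed arguments.
So the nodes reached by selected edges form a branching process with offspring mean $1$ and variance $O(q)$.
Its set $S$ of leaves has $\E|S|=1$ and $\Var|S|=O(kq)=O(\log^{3/2}n)$.

The expected number of reached internal nodes is $k$.
Whether a node is reached depends only on the relays at its proper ancestors.
Hence the probability that some reached node is not $b$-clean is at most $3kq^{-7}=O(\log^{-5/2}n)$.
Outside this event, Lemma~\ref{lem:tower}(iv) and $G^k\ge w$ give \eqref{eq:select}. \qed

\subsection{Proof of Theorem \ref{thm:main}: Shallow jobs with independent outcomes}

\paragraph{Construction.}
Apply Theorem~\ref{thm:selector} with $\gamma/2$ in place of $\gamma$ and with $w:=2\lceil\sqrt n\log n\rceil$.
Split the skills into blocks $I_1,\dots,I_N$, each of size at least $\fl{n/N}\ge n^{1/2-2\gamma/3}$.
Let
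\[
t_j:=\zeta_{j1}+\zeta_{j2},\qquad y_\pi:=\sum_{j\in I_\pi}t_j .
\]
Put $s:=\lceil2\log\log n\rceil$, $\delta:=2^{-s}$, and $J:=\lceil(\ln2)/\delta\rceil=\Theta(\log^2n)$.

Draw independent selectors $M_1,\dots,M_J$.
For each $i\in[J]$ and $\pi\in[N]$, also draw an independent, uniformly random affine map $\mathbb F_2^{I_\pi}\to\mathbb F_2^s$.
Let $z_{i\pi}(\zeta)$ be $1$ if this map vanishes at the \emph{parity vector} $(t_j\bmod2)_{j\in I_\pi}$, and $0$ otherwise.
Write $z_i=(z_{i\pi})_\pi$.
The distribution $\mathcal J$ is the law of
\[
\Err(\zeta):=\min\Big\{1,\ \frac1{2n}\max_{i\in[J]}M_i(y,y+z_i)\Big\}.
\]

\paragraph{Part (a).}
The bounds on $\Err$ follow from $\Sigma y\le M_i\le\Sigma y+w$.
It remains to express $y_\pi+z_{i\pi}$ as a rubric.
For $I\subseteq I_\pi$ and $c\in\{0,1\}$,
\[
y_\pi+\mathbf 1\Big[\sum_{j\in I}t_j\equiv c\ \ (\mathrm{mod}\ 2)\Big]=\sum_{j\in I_\pi\setminus I}t_j+\Big\lfloor1+\sum_{j\in I}t_j\Big\rfloor_{c+1,2}.
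\]
The quantity $y_\pi+z_{i\pi}$ is the minimum of $s$ such expressions.
Since $t_j$ is twice the error of skill $j$, the job is a rubric in the skill errors.
Its depth is an absolute constant and its fan-in is at most $n^4$.

\paragraph{Part (b).}
Let $\bar\chi(\zeta)$ be the mean of $\chi(\zeta)$ over the affine maps, with the selectors held fixed.

\begin{lemma}
\label{lem:coins}
Under Assumption~\ref{assum}:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\E|\bar\chi(\zeta)|=o(1)$, where the expectation is over $\zeta$ and the selectors;
\item if the parity vectors of $\zeta$ and $\zeta'$ differ in every block, then $\chi(\zeta)$ and $\chi(\zeta')$ are independent given the selectors.
\end{enumerate}
\end{lemma}

\begin{proof}
A uniformly random affine map takes independent uniform values at two distinct points.
This gives (ii).

By Chebyshev's inequality, $|\Avg(\zeta)-\E\Avg|<\log n/(2\sqrt n)$ with probability $1-o(1)$.
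Fix such a $\zeta$.
Then
\[
\Avg(\zeta)\le\tau<\min\Big\{1,\ \Avg(\zeta)+\frac w{2n}\Big\}.
\]
All $J$ selectors satisfy \eqref{eq:select} at $y$, except with probability $O(J\log^{-5/2}n)=o(1)$.
When they do, the job succeeds exactly if $z_{i\pi}=0$ for all $i$ and all $\pi$ in the set $S_i$ of selector $i$.
The bits $z_{i\pi}$ are independent with mean $\delta$.
So in this case
\[
\bar\chi(\zeta)=2(1-\delta)^Z-1,\qquad Z:=\sum_{i=1}^J|S_i| .
\]
We have $\E[\delta Z]=\ln2+o(1)$ and $\Var(\delta Z)=O(\delta^2J\log^{3/2}n)=o(1)$.
Thus $\bar\chi(\zeta)\to0$ in probability, uniformly over such $\zeta$.
Since $|\bar\chi|\le1$, (i) follows.
\end{proof}

For $\ell\in\{1,2\}$, let $\zeta'$ be obtained from $\zeta$ by redrawing each $\zeta_{j\ell}$ with probability $\eps$.
Let $\mathcal T_\ell F(\zeta):=\E[F(\zeta')\mid\zeta]$.
This operator is self-adjoint with spectrum in $[0,1]$, so $\|\mathcal T_\ell\chi\|_2^2\le\E[\chi(\zeta)\chi(\zeta')]$.

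The parity of each $t_j$ changes with probability at least $0.18\eps$, independently over $j$.
So the probability that some block keeps its parity vector is at most $N\exp(-0.18n^{\gamma/3})=o(1)$.
By Lemma~\ref{lem:coins},
\[
\E_{\mathcal J}\|\mathcal T_\ell\chi\|_2^2\le\E|\bar\chi(\zeta)|+o(1)=o(1).
\]
By Markov's inequality, with probability $1-o(1)$ over the job, both $\|\mathcal T_1\chi\|_2$ and $\|\mathcal T_2\chi\|_2$ are $o(1)$.

Fix such a job.
The vector $\zeta^{(12)}$ has the law of $\zeta$.
Given $\zeta^{(12)}$, the outcomes of $W_1$ and $W_2$ are independent, with means $\mathcal T_2\chi(\zeta^{(12)})$ and $\mathcal T_1\chi(\zeta^{(12)})$.
Hence every product of distinct outcomes that involves $W_1$ or $W_2$ has mean $o(1)$.
Also, $|\E\chi(\zeta^{(12)})|\le\|\mathcal T_1\chi\|_2=o(1)$.
All seven nonconstant Fourier coefficients of the joint law are therefore $o(1)$, which proves (b). \qed

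\subsection{Proof of Theorem \ref{thm:sq}: Hardness of evaluation}

Fix the selectors and the coins of the algorithm.
Each parity $t_j\bmod2$ equals $1$ with probability in $[0.18,0.82]$.
So two independent error vectors agree on it with probability at most $3/4$.
They share the parity vector of some block with probability at most
\[
\nu:=N(3/4)^{n^{1/2-2\gamma/3}} .
\]
Let $\varphi$ be any fixed function with $|\varphi|\le1$.
Expanding the square and using Lemma~\ref{lem:coins}(ii), we get
\begin{equation}
\label{eq:sq}
\E_{\text{maps}}\Big[\big(\E_\zeta[\varphi(\zeta)(\chi(\zeta)-\bar\chi(\zeta))]\big)^2\Big]\le\nu .
\end{equation}

Every query has the form $\psi(\zeta,\chi)=\psi_0(\zeta)+\chi\,\psi_1(\zeta)$ with $|\psi_1|\le1$.
Answer it by $\E_\zeta[\psi_0+\bar\chi\psi_1]$.
The resulting queries and the output $\widehat\chi$ do not depend on the affine maps.

Let $\xi:=2^{-n^{1/2-\gamma}}$.
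Apply \eqref{eq:sq} and Chebyshev's inequality to each query and to $\widehat\chi$.
Except with probability $(\xi^{-1}+1)\nu/\xi^2=o(1)$, all the answers are valid and
\[
\E_\zeta[\widehat\chi\chi]\le\E_\zeta|\bar\chi|+\xi .
\]
By Lemma~\ref{lem:coins}(i) and Markov's inequality, the right side is $o(1)$ with probability $1-o(1)$ over the selectors. \qed

\subsection{Proofs of Corollary \ref{cor:circuits} and Proposition \ref{prop:upper}}

\begin{proof}[Proof of Corollary \ref{cor:circuits}]
The job fails exactly when $\max_iM_i(y,y+z_i)>2n\tau$.
Consider the rubric on the left as a function of $\zeta\in\{0,1\}^{2n}$.
Every wire and every weighted summand in it is an integer, because each division by an integer follows a rounding to multiples of that integer.
For large $n$, its constants and weights are at most $n^2$ in absolute value.
Its depth is constant and its fan-in is polynomial.
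So all values lie in $[-Q,Q]$ for some $Q=n^{O(1)}$, with an absolute exponent.

Represent each value $v$ by the bits $\mathbf 1[v\ge c]$ for $-Q<c\le Q$.
For a rounding or a positive scaling, every output bit is an input bit or a constant.
For a maximum or a minimum, it is an OR or an AND of input bits.
For a sum, it is one unweighted threshold gate applied to all the bits of the summands.
Thus failure is computed by a monotone threshold circuit of depth $O(1)$ and size $n^{O(1)}$, with constants independent of $\gamma$.

Now apply Theorems~\ref{thm:main} and~\ref{thm:sq} with fair bits.
For the first statement, let $\gamma$ tend to zero sufficiently slowly, and add an unused variable when the number of inputs is odd.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Index the subskills by $i\in[2n]$.
Let $\sigma_i^2\le1/4$ be the variance of error $i$, and let $\mathrm{Inf}_i$ be the probability that flipping it changes the outcome.
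By monotonicity, the covariance of the failure indicator with error $i$ is $\sigma_i^2\,\mathrm{Inf}_i$.
Bessel's inequality gives $\sum_i\sigma_i^2\,\mathrm{Inf}_i^2\le1/4$.
Pass from $\zeta^{(1)}$ to $\zeta^{(2)}$ one coordinate at a time.
By a union bound and the Cauchy--Schwarz inequality, the outcome changes with probability at most
\[
2\eps\sum_i\sigma_i^2\,\mathrm{Inf}_i\le2\eps\cdot\sqrt{2n/4}\cdot\tfrac12=\eps\sqrt{n/2}. \qedhere
\]
\end{proof}

\end{document}
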